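\documentclass[12pt,onecolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\providecommand{\keyword}[1]{\textbf{Keywords: } #1}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tow}{\operatorname{tow}}

\begin{document}
\title{Minimization of Transformed $L_1$ Penalty: Non-Elementary Lower Bounds
for Iterative Thresholding Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transformed $l_1$ (TL1) penalty has a closed form thresholding function, on
which Zhang and Xin built three iterative algorithms. We show that, in exact
arithmetic, the number of iterations these algorithms need is not bounded by any
fixed tower of exponentials in the dimension $N$. For all penalty parameters and
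all $N$ divisible by $3$, we construct a TL1 regularized least squares problem in
which $A^TA$ is pentadiagonal and arbitrarily close to a multiple of the identity,
and the entries of $A^TA$ and $A^Ty$ come from a finite set independent of $N$.
For every step size below $\|A\|^{-2}$, the fixed parameter algorithm started at or
near zero converges to the unique global minimizer, eventually at a linear rate.
Yet its relative error stays at least $1/8$ for a number of iterations equal to a
tower of twos of height $\lfloor N/4\rfloor$, and the time it takes to identify the
support is a tower of height $N/3+O(1)$. These step sizes include both continuous
and discontinuous thresholding. The examples lie arbitrarily close to the spectral
threshold beyond which the objective is convex and its error is $O(1/n)$ after $n$
iterations. After padding the problem, the lower bound also holds for the
semi-adaptive algorithm started at zero and, at one admissible step size, for the
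fully adaptive one.
\end{abstract}

\keyword{Transformed $l_1$ penalty, iterative thresholding, iteration complexity,
lower bounds, support identification, degenerate saddle points.}

\section{Introduction}\label{sec:intro}
An iterative thresholding (IT) algorithm alternates a gradient step for
$\frac12\|Ax-y\|^2$ with a scalar thresholding function. Soft \cite{DDD}, hard
\cite{BD} and half \cite{Xu} thresholding are the standard examples. Since each
step is cheap, the cost of such a method is decided by the number of steps.

Zhang and Xin \cite{ZX} found the thresholding function of the transformed $l_1$
(TL1) penalty \cite{LvFan} in closed form. It is continuous up to a critical value
of the regularization parameter and has a jump beyond it. They proposed a direct
fixed point algorithm (DFA) and two adaptive variants (TL1IT-s1 and TL1IT-s2). For
DFA with step size $\mu<\|A\|^{-2}$, they proved that the objective decreases, the
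increments tend to zero, and limit points are stationary. Their theorem does not
say how long the iterates take to approach their limit.

Other work describes the final phase of non-convex IT in some detail. Bounded
sequences converge when the objective is semi-algebraic \cite{ABS}, as it is for
TL1. The rate is eventually linear for the SCAD and MCP penalties \cite{LiPong},
and for $l_p$ penalties when the limit is a local minimizer \cite{Hu}. For $l_p$
thresholding, the support becomes constant after finitely many steps
\cite{Zeng,Brito}. With continuous thresholding this may fail if the limit is
degenerate \cite{Xia}. It is natural to ask for a bound on the time before the
final phase, at least when $A$ is well conditioned, the data are simple, and the
iterates do converge linearly to the global minimizer.

In this paper we show that there is no elementary bound, that is, none given by a
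fixed number of exponentials. Let $\kappa$ be the largest concavity of the weighted
penalty. If $A^TA\succeq\kappa I$, the objective is convex and DFA has a dimension
free $O(1/n)$ rate. For every small $\delta>0$ and every dimension $N=3L$, we
construct a problem with $(1-5\delta)\kappa I\preceq A^TA\prec\kappa I$ on which DFA,
started at or near zero with any $\mu<\|A\|^{-2}$, converges to the unique global
minimizer $x^*$ and satisfies
\[
\frac{\|x^n-x^*\|^2}{\|x^*\|^2}\ \ge\ \frac1{16}\Big(1-\frac{\log^* n}{L}\Big),
\qquad n\ge2 .
\]
Here $\log^*$ is the iterated logarithm. With $24$ unknowns, the relative error is
still at least $1/8$ after $2^{2^{65536}}$ iterations. The objective gap obeys a
similar bound. The support is identified at a time which is a tower of twos of
height $L+O(1)$, and from then on the convergence is linear, at a rate independent
of $N$. Adding decoupled coordinates transfers the error bound to TL1IT-s1, and to
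TL1IT-s2 at the step size $1/\kappa$, both started at zero. These are worst case
results in exact arithmetic. The examples rely on an exact symmetry, and do not
conflict with the good performance on random problems reported in \cite{ZX}.

The closest lower bounds we know concern other models. Du, Jin, Lee, Jordan,
P\'oczos and Singh \cite{Du} built a smooth function on which gradient descent
passes a chain of strict saddle points. Each saddle multiplies the waiting time by
a constant, so the total is exponential in the dimension. Li, Wei, Chi and Chen
\cite{LWCC} used a chain to obtain a bound for softmax policy gradient that is
doubly exponential in the effective horizon. We take the idea of a chain from these
works, but in ours each link exponentiates the waiting time. Two further ideas come
from dynamical systems. One is the delayed loss of stability that follows a long
period of contraction \cite{Neishtadt}. The other is the exponential change of scale
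at non-hyperbolic vertices of planar polycycles \cite{Ilyashenko,Kleptsyn}. We also
use the negative fourth derivative of the penalty, as Hu, Li, Meng and Yang \cite{Hu}
did to exclude degenerate local minimizers for $l_p$. Our contribution is to produce
this behavior from the fixed TL1 penalty and a nearly orthogonal least squares term,
for all admissible step sizes at once. We are not aware of an earlier non-elementary
lower bound for a thresholding or proximal gradient method.

Section \ref{sec:overview} recalls TL1 thresholding and the convex case. Section
\ref{sec:construction} defines the examples, rescales the iteration and locates the
minimizer. Section \ref{sec:bounds} proves the lower and upper bounds for DFA and
then treats the adaptive algorithms. Section \ref{sec:conclusion} concludes. Two
elementary verifications are placed in the appendices.

\section{Overview of TL1 Thresholding}\label{sec:overview}
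For parameters $a,\lambda>0$, the TL1 function and the regularized objective are
\begin{equation}
\rho_a(x)=\frac{(a+1)|x|}{a+|x|},\qquad
C_\lambda(x)=\frac12\|Ax-y\|^2+\lambda\sum_{i=1}^N\rho_a(x_i).
\end{equation}
Norms without a subscript are Euclidean or spectral. For $0<\mu<\|A\|^{-2}$, DFA is
the iteration
\begin{equation}
x^{n+1}=G_{\lambda\mu,a}(B_\mu(x^n)),\qquad B_\mu(x)=x+\mu A^T(y-Ax),
\end{equation}
where $G_{\lambda\mu,a}$ acts on each entry. Put
\begin{equation}
\kappa=-\lambda\rho_a''(0+)=\frac{2\lambda(a+1)}{a^2}.
\end{equation}
From \cite[Section III]{ZX} we need only the following. The number
$G_{\lambda\mu,a}(z)$ is a global minimizer of
$x\mapsto\frac12(x-z)^2+\lambda\mu\rho_a(x)$, and it is zero when $|z|\le t$, where
\begin{equation}\label{eq:t}
t=\begin{cases}
\lambda\mu(a+1)/a, & \mu\kappa\le1\quad\text{(subcritical regime)},\\
\sqrt{2\lambda\mu(a+1)}-a/2, & \mu\kappa>1\quad\text{(supercritical regime)}.
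\end{cases}
\end{equation}
Since $\rho_a$ is even, $G_{\lambda\mu,a}(z)\ge0$ for $z>0$.

Our starting point is the identity
\begin{equation}\label{eq:cubic}
\lambda\rho_a(x)+\frac\kappa2x^2=\frac\kappa2\Big(a|x|+\frac{|x|^3}{a+|x|}\Big),
\end{equation}
whose right side is convex. It gives the following known bound, which is the
standard estimate for the proximal point method \cite{Guler}. See \cite{Bayram} for
IT in this convex setting.

\begin{lem}\label{lem:convex}
If $A^TA\succeq\kappa I$, $0<\mu<\|A\|^{-2}$ and $x^*$ minimizes $C_\lambda$, then
\[
C_\lambda(x^n)-C_\lambda(x^*)\le\frac{\|x^0-x^*\|^2}{2\mu n},\qquad n\ge1 .
\]
\end{lem}
\begin{proof}
By (\ref{eq:cubic}), $C_\lambda$ is convex. With $W=\mu^{-1}I-A^TA\succ0$, the point
$x^{n+1}$ minimizes $C_\lambda(x)+\frac12\|x-x^n\|_W^2$. Hence $C_\lambda(x^n)$ is
nonincreasing, and $W(x^n-x^{n+1})$ is a subgradient of $C_\lambda$ at $x^{n+1}$. It
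follows that
$C_\lambda(x^{n+1})-C_\lambda(x^*)\le\frac12\|x^n-x^*\|_W^2-\frac12\|x^{n+1}-x^*\|_W^2$.
Summing over $n$ gives the claim.
\end{proof}

We write $\tow(0)=1$, $\tow(j+1)=2^{\tow(j)}$ and
$\log^*n=\min\{j\ge0:\tow(j)\ge n\}$. Also $s_+=\max(s,0)$, and $\mathbf 1$ is a
vector of ones.

\section{Construction and Rescaled Representation}\label{sec:construction}
If $A^TA=\kappa I$ and $A^Ty=\frac{\kappa a}2\mathbf 1$, then by (\ref{eq:cubic}) the
linear and quadratic terms of $C_\lambda$ cancel on the nonnegative orthant, and the
leading terms are cubes. A small perturbation of these data can therefore add any
quadratic function to the cubes, on a small length scale. We now choose that
function.

Throughout, $L\ge1$, $N=3L$ and $0<\delta\le\delta_0$. Here $\delta_0\le10^{-4}$ is an
absolute constant, small enough for the finitely many numerical inequalities below.
We do not try to optimize it.

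\subsection{A Chain of Competing Pairs}
For $s\ge0$ define
\begin{equation}
\Phi(s)=\frac{s^3}{3(1+\delta s)}-\frac{11}2\delta^2s^2,\qquad
\varphi=\Phi',\qquad \beta=\varphi'(1).
\end{equation}
With a pair of numbers $p,q\ge0$ we associate
\[
m=\frac{p+q}2,\qquad d=\frac{p-q}2,\qquad
\bar\varphi=\frac{\varphi(p)+\varphi(q)}2,\qquad
\chi=\frac{\varphi(p)-\varphi(q)}{p-q},
\]
where $\chi=\varphi'(p)$ if $p=q$. The next lemma, checked in Appendix
\ref{app:phi}, records that $\varphi(s)$ is close to $s^2$.

\begin{lem}\label{lem:phi}
The function $\varphi$ has the following properties.
\begin{enumerate}
\item[1)] On $[0,\infty)$ it is convex, $\varphi(0)=0$, $\varphi'\ge-11\delta^2$ and
$-\delta^2/2\le\varphi(s)\le s^2$. On $[0,2]$ we have $1.99\le\varphi''\le2$.
\item[2)] For $b\in[\delta/2,2]$ we have $1.98b\le\varphi'(b)\le2b$ and
\begin{equation}\label{eq:chord}
\frac{\varphi(s)-\varphi(b)}{s-b}\ \ge\ \frac{\varphi(b)}b\ \ge\ 0.99\,b
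\qquad(s\ge0,\ s\ne b).
\end{equation}
\item[3)] For fixed $m>0$, $\chi$ is strictly decreasing in $d\in[0,m]$. For
$p,q\in[0,2]$,
\begin{equation}\label{eq:means}
0.99\,d^2\le\bar\varphi-\varphi(m)\le d^2,\qquad 0\le\varphi'(m)-\chi\le d^2 .
\end{equation}
\end{enumerate}
\end{lem}

Write a vector of $\R^N$ as $\xi=(p_1,q_1,w_1,\dots,p_L,q_L,w_L)$. We call
$(p_j,q_j)$ the $j$-th \emph{pair}, with mean $m_j$ and half difference $d_j$, and we
call $w_j$ the $j$-th \emph{gate}. At the two ends we use the constants $w_0=\delta$
and $m_{L+1}=1$. For $\xi\ge0$ let
\begin{equation}\label{eq:E}
E(\xi)=\sum_{j=1}^L H(w_{j-1},p_j,q_j)+H_0(w_L)+8\delta^2\sum_{j=1}^Lq_jw_j,
\end{equation}
where
\begin{align*}
H_0(w)&=\Phi(w)-\varphi(\delta)w,\\
H(w,p,q)&=H_0(w)+\Phi(p)+\Phi(q)-2\varphi(1)m-\beta d^2+2\delta^2(w-\delta)(m-1).
\end{align*}
Up to a constant, $E(\xi)=\sum_i\Phi(\xi_i)+\frac12\xi^TJ\xi-h^T\xi$ for a symmetric
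matrix $J$ and a vector $h$. We call $f=h-J\xi$ the \emph{force}. Its entries are
\begin{equation}\label{eq:forces}
\begin{aligned}
f_{p_j}&=\varphi(1)+\beta d_j+\delta^2(\delta-w_{j-1}),\\
f_{q_j}&=\varphi(1)-\beta d_j+\delta^2(\delta-w_{j-1})-8\delta^2w_j,\\
f_{w_j}&=\varphi(\delta)+2\delta^2(1-m_{j+1})-8\delta^2q_j .
\end{aligned}
\end{equation}
Setting $\xi=0$ shows that $0<h_i\le1.01$ for all $i$. Our examples are the data
$A\in\R^{N\times N}$, $y\in\R^N$ with
\begin{equation}\label{eq:data}
A^TA=\kappa\Big(I+\frac{3\delta}2\,(J-11\delta^2I)\Big),\qquad
A^Ty=\frac{\kappa a}2\,(\mathbf 1+3\delta^2h).
\end{equation}

The matrix $J$ is pentadiagonal. It is the sum of $2\times2$ blocks on the pairs,
with eigenvalues $0$ and $-\beta$, and a symmetric matrix whose absolute row sums are
at most $10\delta^2$. Hence $-3I\preceq J-11\delta^2I\preceq-\delta^2I$, and the matrix
prescribed in (\ref{eq:data}) satisfies
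\begin{equation}\label{eq:spectrum}
(1-5\delta)\kappa I\preceq A^TA\prec\kappa I .
\end{equation}
So $A$ can be taken to be its positive square root, which determines $y$. The
algorithms see only $A^TA$ and $A^Ty$. The entries of these come from a finite set
independent of $L$, and they are rational if $a,\lambda,\delta$ are. Since
$\|A\|^{-2}>1/\kappa$, the admissible step sizes include both regimes in (\ref{eq:t}).

\begin{rem}
The following picture motivates the proofs but is not used in them. For small steps
and $w_j=0$, the $j$-th pair roughly follows
\[
\dot m=1+\delta^2(\delta-w_{j-1})-m^2-d^2,\qquad \dot d=2(1-m)d .
\]
While the previous pair is nearly symmetric, it keeps $w_{j-1}$ at zero. Then $m>1$
and $d$ decays exponentially. Suppose the previous pair loses its symmetry at time
$T$, so that $q_{j-1}$ drops to zero. Then $w_{j-1}$ rises to about $\delta$, and
$m\approx1-d^2/2$, so $\dot d\approx d^3$. Starting from $d\approx\exp(-cT)$, the pair
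needs a time of order $\exp(2cT)$ to lose its own symmetry.
\end{rem}

\subsection{One Step of DFA in Rescaled Variables}
Fix $0<\mu<\|A\|^{-2}$ and put
\[
x^n=a\delta\,\xi(n),\qquad
\omega=11\delta^2+\frac2{3\delta}\Big(\frac1{\mu\kappa}-1\Big),\qquad
\Omega=1+\omega,\qquad \Lambda=\frac32\kappa a^2\delta^3 .
\]
When we discuss a single step, a superscript $+$ marks values after the step.

\begin{lem}\label{lem:rescale}
For $\xi\ge0$ we have $C_\lambda(a\delta\xi)-C_\lambda(0)=\Lambda\,(E(\xi)-E(0))$.
Moreover $\omega>0$. In a step of DFA, every coordinate with
$v_i:=\omega\xi_i+f_i\ge-3$ satisfies $\xi_i^+\ge0$ and
\begin{equation}\label{eq:step}
\omega(\xi_i^+-\xi_i)+\varphi(\xi_i^+)\ \ge\ f_i,\qquad
\text{with equality if }\xi_i^+>0 .
\end{equation}
\end{lem}
\begin{proof}
The first claim follows by substituting (\ref{eq:cubic}) and (\ref{eq:data}) into
$C_\lambda$. Next,
\[
0\prec\mu^{-1}I-A^TA=\tfrac32\kappa\delta\,(\omega I-J).
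\]
The diagonal entries of $J$ at the gates are zero, so $\omega>0$. The same identity
shows that the $i$-th entry of $B_\mu(a\delta\xi)$ is
$z=\frac12\mu\kappa a(1+3\delta^2v_i)>0$. Hence $\xi_i^+\ge0$. By (\ref{eq:cubic}), the
right derivative of $\frac12(x-z)^2+\lambda\mu\rho_a(x)$ at $x=a\delta s\ge0$ is
\[
\tfrac32\mu\kappa a\delta^2\,\big(\omega s+\varphi(s)-v_i\big).
\]
At a minimizer it is nonnegative, and at a positive minimizer it is zero.
\end{proof}

Our estimates use the thresholding function only through (\ref{eq:step}). This is
why they apply to both regimes.

\begin{lem}\label{lem:compare}
Let $s,s^+\ge0$ and $f$ satisfy $\omega(s^+-s)+\varphi(s^+)\ge f$, and let
$b\in[\delta/2,2]$.
\begin{enumerate}
\item[1)] If $f>0$, then $s^+>0$.
\item[2)] If $s^+<b$, then $\omega(s^+-s)>f-\varphi(b)$. In particular, $s\ge b$ and
$f\ge\varphi(b)$ imply $s^+\ge b$.
\item[3)] Suppose also that equality holds if $s^+>0$. Then $s\le b$ and
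$f\le\varphi(b)$ imply $s^+\le b$. Moreover, either $s^+=0$ or
$\omega(s^+-s)\le f+\delta^2/2$.
\end{enumerate}
\end{lem}
\begin{proof}
If $s^+=0$, then $f\le-\omega s\le0$. The other claims hold because
$\varphi(s^+)-\varphi(b)$ has the sign of $s^+-b$ by (\ref{eq:chord}), and
$\varphi\ge-\delta^2/2$.
\end{proof}

Let $\B=\{\xi:\ 0\le q_j\le p_j\le2,\ 0\le w_j\le2\delta\ \text{ for }1\le j\le L\}$. When
$j$ is fixed we drop it and write $w_-=w_{j-1}$. On $\B$ we have $0\le d\le1$, and
(\ref{eq:forces}) gives
\begin{equation}\label{eq:fbounds}
\begin{gathered}
0.98+1.98d\le f_p\le3.01,\qquad 0.98-2d\le f_q\le1.01-1.98d,\\
-18\delta^2\le f_w\le3\delta^2-8\delta^2q .
\end{gathered}
\end{equation}
In particular, (\ref{eq:step}) applies to all coordinates of a point of $\B$.

\begin{lem}\label{lem:pair}
If $\xi\in\B$, then $\xi^+\in\B$, and every pair satisfies
\begin{align}
\omega(m^+-m)+\bar\varphi^+&\ \ge\ \varphi(1)+\delta^2(\delta-w_-)-4\delta^2w,
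\label{eq:M}\\
(\omega+\chi^+)\,d^+&\ \le\ (\omega+\beta)\,d+4\delta^2w, \label{eq:D}
\end{align}
with equality in both if $q^+>0$. Furthermore
\begin{equation}\label{eq:crude}
\omega+\chi^+\ge\Omega/4,\qquad d^+\ge d/3,
\end{equation}
and if $q^+=0$ and $p^+<5/4$, then $d^+\ge d+0.15/\omega$.
\end{lem}
\begin{proof}
We have $\varphi(2)\ge3.96$ and $\varphi(2\delta)\ge3.96\delta^2$. So Lemma
\ref{lem:compare} and (\ref{eq:fbounds}) give $0<p^+\le2$, $q^+\le2$ and
$w^+\le2\delta$. Thus (\ref{eq:step}) is an equality for $p$. The half sum and half
difference of (\ref{eq:step}) for $p$ and $q$ are (\ref{eq:M}) and (\ref{eq:D}).

By convexity $\chi^+\ge\varphi(p^+)/p^+$, so $\omega+\chi^+\ge f_p/p^+\ge0.49$. Also
$\omega+\chi^+\ge\omega-11\delta^2$. Averaging these bounds with weights $3/4$ and $1/4$
gives $\omega+\chi^+\ge\Omega/4$.

If $q^+>0$, then equality in (\ref{eq:D}) and $\chi^+\le4$ give $d^+\ge d/3$. If
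$q^+=0$, then $f_q\le0$, so $d\ge0.49$ and $f_p\ge1.95$. In this case either
$p^+\ge5/4$ and $d^+\ge5/8\ge d/3$, or Lemma \ref{lem:compare} with $b=5/4$ gives
$\omega(p^+-p)>0.3$, and then $d^+=p^+/2\ge d+0.15/\omega$. In all cases $d^+\ge0$, so
$\xi^+\in\B$.
\end{proof}

During the first steps the gates are positive. As $w_j$ acts on $q_j$ and not on
$p_j$, this gives each pair a small asymmetry. The details are in Appendix
\ref{app:start}.

\begin{lem}\label{lem:start}
There are $r,d_*>0$, depending only on $a,\delta,\omega$, such that
$\|x^0\|_\infty\le r$ implies $\xi(2)\in\B$ and
\[
q_j(2)>0,\qquad d_*\le d_j(2)\le32\delta^3,\qquad \omega\,w_j(2)\le8\delta^2
\qquad(1\le j\le L).
\]
\end{lem}

\subsection{Location of the Optimal Point}
\begin{lem}\label{lem:min}
The function $C_\lambda$ has a global minimizer, and every global minimizer is of the
form $a\delta\xi^*$ with
\[
q_j^*=0,\qquad 5/4\le p_j^*\le2,\qquad \delta\le w_j^*\le2\delta\qquad(1\le j\le L).
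\]
Moreover $0<E(0)-E(\xi^*)\le1.6L$, and every $\xi\in\B$ satisfies
\begin{equation}\label{eq:gap}
E(\xi)-E(\xi^*)\ \ge\ 0.16\,\#\{j:d_j\le1/4\}.
\end{equation}
\end{lem}
\begin{proof}
\begin{enumerate}
\item[1)] A minimizer $x$ exists because $A$ is invertible. We first show $x\ge0$. At
a nonzero coordinate,
\[
(A^TAx)_i+\lambda\rho_a'(x_i)=(A^Ty)_i\in[0.5\kappa a,\,0.6\kappa a],
\]
and $\rho_a'(x_i)$ has the sign of $x_i$. The absolute row sums of
$\kappa^{-1}A^TA-I$ are at most $5\delta$. Taking a coordinate of largest modulus, we
get $\|x\|_\infty\le a$. At a negative coordinate, the left side would then be less
than $5\delta\kappa a$, which is impossible. So it remains to minimize $E$ over
$\xi\ge0$.

\item[2)] Consider $H$ on $[0,\infty)^3$, either with $w$ free or with $w=\delta$ fixed.
It is coercive, since $\Phi(s)\ge s^2/(4\delta)$ for large $s$. Let $(w,p,q)$ be a
minimizer. By symmetry we may assume $p\ge q$. If $w$ is free, then
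\begin{equation}\label{eq:kktw}
\varphi(w)\ge\varphi(\delta)+2\delta^2(1-m),\qquad\text{with equality if }w>0,
\end{equation}
so $w\le2\delta$. The corresponding condition for $p$ excludes $p=0$, and gives
\begin{equation}\label{eq:kktp}
\varphi(p)=\varphi(1)+\beta d+\delta^2(\delta-w).
\end{equation}

Suppose $q>0$. For fixed $w$ and $m$ we have $\partial H/\partial d=2d(\chi-\beta)$,
and $\chi$ is strictly decreasing in $d$. If $\chi\le\beta$ at the minimizer,
increasing $d$ would lower $H$. So $\chi>\beta$. Stationarity forces $d=0$, and then
$\varphi'(m)>\beta$ gives $m>1$. By (\ref{eq:kktp}) and (\ref{eq:chord}),
\[
0<0.99(m-1)\le\delta^2(\delta-w).
\]
Thus $w<\delta$ is free, and (\ref{eq:kktw}) gives
$0.99\delta(\delta-w)\le2\delta^2(m-1)$. These inequalities are incompatible. Hence
$q=0$.

The right side of (\ref{eq:kktp}) now lies between $0.98+0.99p$ and $1.01+p$. Since
$\varphi(p)\le p^2$, and $\varphi(p)\ge1.98p$ for $p\ge2$, we get $5/4<p<2$. Then $m<1$,
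and (\ref{eq:kktw}) gives $w\ge\delta$.

\item[3)] By (\ref{eq:chord}), the only minimizer of $H_0$ is $\delta$. The terms $H$ and
$H_0$ in (\ref{eq:E}) have disjoint sets of variables, and the last sum is
nonnegative. By 2), all these terms can be minimized while that sum is zero. So every
minimizer of $E$ minimizes each term and has $q_jw_j=0$. This gives
$\delta\le w_j^*\le2\delta$, then $q_j^*=0$, and then $5/4<p_j^*<2$.

\item[4)] On $[0,2\delta]\times[0,2]^2$ we have $H_0=O(\delta^3)$ and $H=\bar H+O(\delta)$,
with absolute constants, where
\[
\bar H(p,q)=\frac{p^3+q^3}3-2m-2d^2=-\frac43+\frac23(m-1)^2(m+2)+2d^2(m-1).
\]
Now $\bar H(0,0)=0$ and $\min_{0\le p\le2}\bar H(p,0)=-(7+5\sqrt5)/12=-1.515\ldots$. By
2), the minimum of each term $H$ is within $O(\delta)$ of the latter number. If
$0\le d\le1/4$, then $\bar H\ge-\frac43+\frac43(m-1)^2-\frac18|m-1|>-1.34$. Adding over
$j$ proves the two estimates.\qedhere
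\end{enumerate}
\end{proof}

\section{Iteration Bounds for TL1 Thresholding Algorithms}\label{sec:bounds}
In this section $\|x^0\|_\infty\le r$, so that $\xi(n)\in\B$ for all $n\ge2$.

\subsection{Waiting Times of the Fixed Point Algorithm --- DFA}
Let $T_j$ be the first time $n\ge2$ with $d_j(n)>1/4$, and let $T_j=\infty$ if there is
none. After a short transient, the gate $w_j$ is exactly zero until that time.

\begin{lem}\label{lem:gate}
We have $q_j(n)>0$ for $2\le n\le T_j$, and $w_j(n)=0$ for $36\Omega\le n\le T_j$.
Consequently $\sum_{2\le n\le T_j}w_j(n)\le72\delta\Omega$.
\end{lem}
\begin{proof}
For $2\le n<T_j$, (\ref{eq:fbounds}) gives $f_q\ge0.48\ge\varphi(1/2)+0.23$. By Lemma
\ref{lem:compare}, $q$ stays positive, $\omega q$ gains at least $0.23$ in each step that
ends with $q<1/2$, and the inequality $q\ge1/2$ persists. Hence $q(n)\ge1/2$ for
$n_1\le n\le T_j$, where $n_1=\lceil3\Omega\rceil\le4\Omega$.

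We always have $f_w\le3\delta^2$, so Lemmas \ref{lem:compare} and \ref{lem:start} give
$\omega w(n_1)\le4\delta^2n_1$. For $n_1\le n\le T_j$ we have $f_w\le-\delta^2$. Each of these
steps either ends with $w=0$ or lowers $\omega w$ by at least $\delta^2/2$. Therefore
$w(n)=0$ for $9n_1\le n\le T_j$. The last claim follows from $w\le2\delta$.
\end{proof}

The next lemma says that an asymmetry of size $d$ needs a time of order $d^{-2}$ to
become large, whatever the earlier pairs do. Put $K=\exp(56)$.

\begin{lem}\label{lem:delay}
Let $2\le n_0\le T_j$ be an integer, and suppose that
\[
K\Big(d_j(n_0)+\frac{16\delta^2}\Omega\sum_{n_0\le i\le T_j}w_j(i)\Big)\ \le\ D\ \le\ \frac14 .
\]
Then $d_j(n)\le D$ for $n_0\le n\le n_0+\Omega/D^2$, and $T_j>n_0+\Omega/D^2$.
\end{lem}
\begin{proof}
Let $\ell=(1-m)_+$ and $u=(w_--\delta)_+$. Every step from time $2$ on satisfies
\begin{equation}\label{eq:lu}
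\begin{aligned}
\omega(\ell^+-\ell)+0.99\,\ell^+&\le\delta^2u+(d^+)^2+4\delta^2w,\\
\omega(u^+-u)+0.99\,\delta u^+&\le2\delta^2\ell .
\end{aligned}
\end{equation}
The first line is trivial if $\ell^+=0$. Otherwise $\ell^+-\ell\le m-m^+$, and it follows
from (\ref{eq:M}), (\ref{eq:means}) and (\ref{eq:chord}) with $b=1$. The second line is
trivial if $u^+=0$. Otherwise $j\ge2$, and (\ref{eq:step}) is an equality for $w_-$,
whose force is at most $\varphi(\delta)+2\delta^2\ell$. We then use
$u^+-u\le w_-^+-w_-$ and (\ref{eq:chord}) with $b=\delta$.

Let $n_0<n\le T_j$. Add the two lines of (\ref{eq:lu}) and sum over the steps from $n_0$
to $n$. The terms $\delta^2u$ and $2\delta^2\ell$ are absorbed by the left side, except at
time $n_0$. Since $0\le\ell+u\le1+\delta$, Lemma \ref{lem:gate} gives
\[
0.98\sum_{i=n_0+1}^n\ell(i)\le(\omega+2\delta^2)(1+\delta)+288\delta^3\Omega
+\sum_{i=n_0+1}^nd(i)^2 .
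\]
Thus $\sum\ell(i)\le2\Omega+2\sum d(i)^2$ over this range.

By (\ref{eq:means}), $\beta-\chi^+\le2\ell^++(d^+)^2$. So (\ref{eq:D}) and
(\ref{eq:crude}) give
\[
d^+\le d\,\exp\Big(\frac4\Omega\big(2\ell^++(d^+)^2\big)\Big)+\frac{16\delta^2}\Omega\,w .
\]
Iterating this inequality, we obtain
\begin{equation}\label{eq:gronwall}
d(n)\le\frac DK\,\exp\Big(16+\frac{20}\Omega\sum_{i=n_0+1}^nd(i)^2\Big).
\end{equation}
Suppose that $n\le n_0+\Omega/D^2$ and $d(i)\le D$ for $n_0\le i<n$. As $d(n)\le1$, the sum
in (\ref{eq:gronwall}) is at most $\Omega+1\le2\Omega$, and so $d(n)\le D$. By induction,
$d(n)\le D\le1/4$ for $n_0\le n\le\min(T_j,\,n_0+\Omega/D^2)$. This range therefore cannot
contain $T_j$.
\end{proof}

\begin{lem}\label{lem:tower}
For $1\le j\le L$ we have $T_j\ge\tow(j)$.
\end{lem}
\begin{proof}
Let $K_1=1200K$ and $\tau_j=\delta^3T_j/(9\Omega)\le T_j$. We show that $\tau_1\ge2$ and
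$\tau_j\ge2^{\tau_{j-1}}$.
\begin{enumerate}
\item[1)] By Lemmas \ref{lem:start} and \ref{lem:gate}, Lemma \ref{lem:delay} applies with
$n_0=2$ and $D=K_1\delta^3$. For every $j$ it gives
\begin{equation}\label{eq:first}
T_j>\frac\Omega{K_1^2\delta^6},\qquad
d_j(n)\le K_1\delta^3\quad\text{for }2\le n\le\frac\Omega{K_1^2\delta^6}.
\end{equation}
In particular $\tau_1\ge2$.

\item[2)] Let $j\ge2$, and consider a step that starts with
\begin{equation}\label{eq:quiet}
w_-=w=0,\qquad d\le K_1\delta^3 .
\end{equation}
By (\ref{eq:D}) and (\ref{eq:crude}), $d^+\le8d$, so $(d^+)^2\le\delta^3/5$. Put
$b=1+\delta^3/4$, for which $\varphi(b)\le\varphi(1)+0.6\delta^3$. From (\ref{eq:M}) and
(\ref{eq:means}),
\[
\omega(m^+-m)+\varphi(m^+)\ \ge\ \varphi(1)+0.8\,\delta^3\ \ge\ \varphi(b)+\delta^3/5 .
\]
By Lemma \ref{lem:compare}, $m\ge b$ implies $m^+\ge b$, and $m^+<b$ implies
$\omega(m^+-m)>\delta^3/5$. If $m^+\ge b$, then
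$\chi^+\ge\varphi'(b)-\delta^3/5\ge\beta+\delta^3/4$, and (\ref{eq:D}) gives
\begin{equation}\label{eq:contract}
d^+\le\frac{\omega+\beta}{\omega+\beta+\delta^3/4}\,d
\le d\,\exp\Big(-\frac{\delta^3}{9\Omega}\Big).
\end{equation}

\item[3)] Let $n_2=\lceil36\Omega\rceil$ and $n_3=\lfloor9\Omega\delta^{-3}\rfloor$. By
(\ref{eq:first}) and Lemma \ref{lem:gate}, we have $n_3<\min(T_{j-1},T_j)$, and
(\ref{eq:quiet}) holds for $n_2\le n\le n_3$. Since
$(n_3-n_2)\delta^3/5\ge1.6\,\Omega>\omega b$, part 2) shows that $m(n_3)\ge b$.

We claim that for $n_3\le n\le T_{j-1}$,
\begin{equation}\label{eq:hold}
n<T_j,\qquad m(n)\ge b,\qquad
d(n)\le K_1\delta^3\exp\Big(-\frac{\delta^3(n-n_3)}{9\Omega}\Big).
\end{equation}
This is true at $n_3$. If it is true at some $n<T_{j-1}$, then Lemma \ref{lem:gate},
applied to $j-1$ and to $j$, gives (\ref{eq:quiet}) at time $n$. Part 2) and
(\ref{eq:contract}) then give the claim at $n+1$.

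\item[4)] If $T_{j-1}=\infty$, then $T_j=\infty$ by (\ref{eq:hold}). Otherwise
$d(T_{j-1})\le3K_1\delta^3\exp(-\tau_{j-1})$, and $w(n)=0$ for $T_{j-1}\le n\le T_j$. Apply
Lemma \ref{lem:delay} with $n_0=T_{j-1}$ and $D=3KK_1\delta^3\exp(-\tau_{j-1})$. We get
$T_j>\Omega/D^2$, that is,
\[
\tau_j>\frac{\exp(2\tau_{j-1})}{81K^2K_1^2\delta^3}\ge2^{\tau_{j-1}}.\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Convergence Theory for DFA on the Chain}
We still have to show that the waiting times are finite. Call the $j$-th pair
\emph{settled} if $q_j=0$ and $p_j\ge5/4$. For such a pair, (\ref{eq:fbounds}) gives
$f_p>2.2>\varphi(5/4)$ and $f_q<-0.2$, so it stays settled by Lemma \ref{lem:compare}.
Let $U_0=2$, and let $U_j$ be the first time $n\ge U_{j-1}$ at which the $j$-th pair is
settled. In this subsection, $c$ and $C$ denote positive constants that may depend on
$a,\delta,\omega$, but not on $j$, $L$ or $x^0$.

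\begin{lem}\label{lem:settle}
All $U_j$ are finite, and $U_j\le2^{5U_{j-1}+C}$.
\end{lem}
\begin{proof}
Suppose that $n_0=U_{j-1}$ is finite. We consider the $j$-th pair from time $n_0$ on.
\begin{enumerate}
\item[1)] Let $\tilde\ell=(m-1)_+$ and $\tilde u=(\delta-w_-)_+$. Then
\[
\omega(\tilde\ell^+-\tilde\ell)+0.99\,\tilde\ell^+\le\delta^2\tilde u,\qquad
\omega(\tilde u^+-\tilde u)+0.99\,\delta\tilde u^+\le2\delta^2\tilde\ell .
\]
Indeed, if $\tilde\ell^+>0$, then $q^+=2m^+-p^+>0$. So (\ref{eq:M}) is an equality, and we
use $\bar\varphi^+\ge\varphi(m^+)$ and (\ref{eq:chord}). If $\tilde u^+>0$, then $j\ge2$.
Since $q_{j-1}=0$, the force on $w_-$ is at least $\varphi(\delta)-2\delta^2\tilde\ell$, and
we use (\ref{eq:step}) and (\ref{eq:chord}). The other cases are trivial. Summing as
after (\ref{eq:lu}), we find
\begin{equation}\label{eq:summable}
\sum_{n\ge n_0}\big(\tilde\ell(n)+\tilde u(n)\big)\le C .
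\end{equation}

\item[2)] Recall that $\ell=(1-m)_+$. Every step after which the pair is not settled
satisfies
\begin{equation}\label{eq:escape}
\log\frac{d^+}d\ge c\,\ell^+-C\tilde\ell^+,\qquad
\omega(m^+-m)+0.99(d^+)^2\le3\Omega\,\ell^++\delta^2\tilde u .
\end{equation}
If $q^+>0$, then equality in (\ref{eq:D}) and $\chi^+\le\varphi'(m^+)$ give
\[
\log\frac{d^+}d\ge\log\frac{\omega+\beta}{\omega+\chi^+}
\ge\frac{\beta-\chi^+}{\omega+\beta}\ge\frac{\ell^+-2\tilde\ell^+}{\omega+\beta}.
\]
The second inequality follows from equality in (\ref{eq:M}), from (\ref{eq:means}), and
from $\varphi(1)-\varphi(m^+)\le2\ell^+$. If $q^+=0$ and $p^+<5/4$, then
$3/8<\ell^+\le1$. The first inequality now holds because $d^+/d\ge1+0.15/\omega$ by Lemma
\ref{lem:pair}. The second holds because its left side is at most $\Omega$.

\item[3)] Let $n_0<n<U_j$. Summing the first inequality in (\ref{eq:escape}), and using
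(\ref{eq:summable}) and $d\le1$, we get
\[
d(i)\ge c\,d(n_0)\quad(n_0\le i\le n),\qquad
\sum_{i=n_0+1}^n\ell(i)\le C\Big(1+\log\frac1{d(n_0)}\Big)\le\frac C{d(n_0)} .
\]
Summing the second inequality then gives $(n-n_0)\,d(n_0)^2\le C/d(n_0)$. By Lemma
\ref{lem:start} and (\ref{eq:crude}), $d(n_0)\ge d_*3^{-n_0}$. Hence
$U_j\le n_0+1+C\,27^{n_0}$, which proves the lemma.\qedhere
\end{enumerate}
\end{proof}

\begin{thm}\label{thm:main}
Let $a,\lambda>0$, $0<\delta\le\delta_0$ and $N=3L$, and let $A,y$ be given by
(\ref{eq:data}), so that (\ref{eq:spectrum}) holds. Then $C_\lambda$ has a unique global
minimizer $x^*$. For every $0<\mu<\|A\|^{-2}$ there are $r>0$, $\theta\in(0,1)$ and an
integer $L_0$, depending only on $a,\lambda,\delta,\mu$, such that every DFA sequence with
$\|x^0\|_\infty\le r$ has the following properties.
\begin{enumerate}
\item[1)] For all $n\ge2$,
\[
\frac{\|x^n-x^*\|^2}{\|x^*\|^2}\ge\frac1{16}\Big(1-\frac{\log^*n}L\Big),\qquad
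\frac{C_\lambda(x^n)-C_\lambda(x^*)}{C_\lambda(0)-C_\lambda(x^*)}
\ge\frac1{10}\Big(1-\frac{\log^*n}L\Big).
\]
In particular, $\|x^n-x^*\|\ge\|x^*\|/8$ for $2\le n\le\tow(\lfloor N/4\rfloor)$.
\item[2)] For $2\le n\le\tow(L)$, the supports of $x^n$ and $x^*$ differ.
\item[3)] For $n\ge n^*=\tow(L+L_0)$, the supports agree and
$\|x^n-x^*\|\le3\,\theta^{\,n-n^*}\|x^*\|$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $r$ be as in Lemma \ref{lem:start}, and let $x^*=a\delta\xi^*$ be any global
minimizer. By Lemma \ref{lem:min}, $\frac{25}{16}L\le\|\xi^*\|^2\le4.5L$.
\begin{enumerate}
\item[1)] If $j>\log^*n$, then $T_j\ge\tow(j)>n$ by Lemma \ref{lem:tower}, so
$d_j(n)\le1/4$. Since $d_j^*\ge5/8$, each such pair contributes at least
$2(3/8)^2=9/32$ to $\|\xi(n)-\xi^*\|^2$. This gives the first inequality. The second
follows from Lemmas \ref{lem:rescale} and \ref{lem:min}. For the last claim, note that
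$\log^*n\le3L/4$ in the stated range.

\item[2)] For these $n$ we have $q_L(n)>0=q_L^*$, by Lemmas \ref{lem:gate} and
\ref{lem:tower}.

\item[3)] From time $U_L$ on, all pairs are settled. Thus $q_j=0$ and $m_{j+1}\le1$, so
$f_{w_j}\ge\varphi(\delta)\ge\varphi(\delta/2)+0.7\delta^2$. By Lemma \ref{lem:compare}, all
gates satisfy $w_j\ge\delta/2$ from time $U_L+\lceil\omega/\delta\rceil$ on. The supports
then agree.

On the support, (\ref{eq:step}) is an equality, and $\varphi(\xi_i^*)=f_i(\xi^*)$. We
subtract these equations and use the lower bound on $\varphi'$ in Lemma \ref{lem:phi}.
With $\Delta=\|\xi-\xi^*\|_\infty$, we obtain
\[
(\omega+2.4)\,|p_j^+-p_j^*|\le(\omega+1.1)\Delta,\qquad
(\omega+0.99\delta)\,|w_j^+-w_j^*|\le(\omega+\delta^2)\Delta .
\]
Hence $\Delta^+\le\theta\Delta$, where $\theta<1$ depends only on $\delta$ and $\omega$.

Let $C$ be the constant of Lemma \ref{lem:settle}. Choose
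$C'\ge\lceil\omega/\delta\rceil$ with $5\cdot2^C+C'\le2^{C'}$, and put $Z_j=5U_j+C'$. Then
$Z_j\le2^{Z_{j-1}}$. If $L_0$ is chosen with $\tow(L_0)\ge Z_0$, it follows that
$U_L+\lceil\omega/\delta\rceil\le Z_L\le n^*$. Since $\Delta\le2$ at time $n^*$, we get
\[
\|\xi(n)-\xi^*\|\le2\sqrt{3L}\;\theta^{\,n-n^*}\le3\,\theta^{\,n-n^*}\|\xi^*\|
\qquad(n\ge n^*).
\]
\end{enumerate}
The sequence started at zero thus converges to every global minimizer, so there is
only one.
\end{proof}

\begin{rem}
By (\ref{eq:gap}), the sequence started at zero satisfies
\[
C_\lambda(x^n)-C_\lambda(x^*)\ge\frac{\kappa\delta}{20}\,\|x^0-x^*\|^2
\Big(1-\frac{\log^*n}L\Big),\qquad n\ge2 .
\]
So the hypothesis of Lemma \ref{lem:convex} cannot be weakened to
$A^TA\succeq(1-\eta)\kappa I$ for any $\eta>0$, even if its bound is multiplied by an
elementary function of $N$. We do not impose the condition
$\lambda>\|y\|^2/(2(a+1))$, which serves in \cite{ZX} to keep the iterates bounded. Here
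they are bounded without it.
\end{rem}

\begin{rem}
Replace $(A,y)$ by $(\operatorname{diag}(A,A'),(y,0))$, where $A'$ is any matrix with
$\|A'\|\le\|A\|$. This only appends zeros to $x^*$ and to the sequence started at zero.
Hence the estimates of Theorem \ref{thm:main} in terms of $L$ also occur for wide
matrices with sparse minimizers.
\end{rem}

\subsection{Adaptive Algorithms --- TL1IT-s1 and TL1IT-s2}
The adaptive algorithms of \cite{ZX} take a sparsity estimate $k$. In each step they
form $z=B_\mu(x^n)$, choose parameters from the ordered moduli
$|z|_1\ge|z|_2\ge\cdots$, and apply the TL1 thresholding function to $z$. TL1IT-s1 keeps
$a$ fixed and uses
\[
\lambda_n=\frac{a|z|_{k+1}}{\mu(a+1)}\quad\text{if }|z|_{k+1}\le\frac a2,\qquad
\lambda_n=\frac{(a+2|z|_k)^2}{8\mu(a+1)}\quad\text{otherwise}.
\]
TL1IT-s2 uses
\[
\lambda_n\mu=\frac{2|z|_{k+1}^2}{1+2|z|_{k+1}},\qquad
a_n=\lambda_n\mu+\sqrt{(\lambda_n\mu)^2+2\lambda_n\mu}=2|z|_{k+1}.
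\]
Both rules can be held constant by adding coordinates that sit exactly at the
threshold.

\begin{thm}\label{thm:adaptive}
Let $A,y,\mu$ be as in Theorem \ref{thm:main}, let $x^n$ be the DFA sequence with
$x^0=0$, and let $t$ be given by (\ref{eq:t}). Put
\[
\hat A=\operatorname{diag}\big(A,\ \|A\|\,I_{N+2}\big),\qquad
\hat y=\Big(y,\ \frac t{\mu\|A\|}\mathbf 1\Big),\qquad k=N+1 .
\]
On these data, TL1IT-s1 with parameter $a$ and step size $\mu$, started at zero, produces
the sequence $(x^n,0)$. If $\mu=1/\kappa$, so does TL1IT-s2. This sequence converges to
$(x^*,0)$, and its error and support obey the bounds of Theorem \ref{thm:main}. The matrix
$\hat A$ still satisfies (\ref{eq:spectrum}).
\end{thm}
\begin{proof}
Suppose that the current iterate is $(x^n,0)$. The last $N+2$ entries of $z$ equal $t$,
and at most $N$ entries exceed $t$ in modulus. Hence $|z|_k=|z|_{k+1}=t$.

If $\mu\kappa\le1$, then $t=\mu\kappa a/2\le a/2$, and the first rule of TL1IT-s1 gives
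$\lambda_n=\lambda$. If $\mu\kappa>1$, then $t=a\sqrt{\mu\kappa}-a/2>a/2$, and the second
rule gives $\lambda_n=\lambda$. If $\mu=1/\kappa$, then $t=a/2$, and TL1IT-s2 selects
$a_n=a$ and $\lambda_n=\lambda$.

In each case the step applies $G_{\lambda\mu,a}$, which sends the last $N+2$ entries to
zero. The next iterate is therefore $(x^{n+1},0)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
TL1 thresholding admits no elementary iteration bound in exact arithmetic, even on
nearly orthogonal problems where it finds the unique global minimizer. For DFA the
examples work with all step sizes below $\|A\|^{-2}$, and they approach the threshold
$A^TA\succeq\kappa I$ that guarantees an $O(1/n)$ rate. They carry over to TL1IT-s1, and
to TL1IT-s2 at the critical step size. The delay arises far from the minimizer, so a
local analysis at the limit does not detect it.

The construction needs exact symmetry within each pair and the exact relation
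$\beta=\varphi'(1)$. We make no claim for noisy data or rounded arithmetic. Our upper
bound concerns only this family, and we do not know whether the worst case time of DFA
on rational data has any computable bound.

\appendices
\section{Properties of the function $\varphi$}\label{app:phi}
We prove Lemma \ref{lem:phi}. With $\sigma=\delta s$,
\[
\frac{s^3}{3(1+\delta s)}=\frac1{3\delta^3}\Big(\sigma^2-\sigma+1-\frac1{1+\sigma}\Big).
\]
Differentiation gives
\[
\varphi(0)=0,\qquad \varphi'(0)=-11\delta^2,\qquad
\varphi''(s)=\frac2{(1+\delta s)^4},\qquad -8\delta\le\varphi'''(s)<0 .
\]
\begin{enumerate}
\item[1)] Since $0<\varphi''\le2$, the function $\varphi$ is convex,
$-11\delta^2\le\varphi'(s)\le2s$ and $\varphi(s)\le s^2$. For $\delta\le10^{-4}$ we have
$\varphi''\ge1.998$ on $[0,2]$. On this interval
\[
\varphi(s)\ge0.999s^2-11\delta^2s\ge-31\delta^4\ge-\delta^2/2,
\]
and $\varphi$ is positive beyond it.

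\item[2)] For $b\in[\delta/2,2]$ we have $11\delta^2\le22\delta b$. So
$\varphi(b)\ge(0.999-22\delta)b^2\ge0.99b^2$ and $\varphi'(b)\ge(1.998-22\delta)b\ge1.98b$.
By convexity, the slope of the chord from $b$ to $s$ is smallest at $s=0$. This is
(\ref{eq:chord}).

\item[3)] We have
\[
\chi=\int_0^1\frac{\varphi'(m+\nu d)+\varphi'(m-\nu d)}2\,\mathrm d\nu .
\]
As $\varphi'$ is strictly concave, $\chi$ is strictly decreasing in $d\in[0,m]$. Taylor's
formula gives $0\le\varphi'(m)-\chi\le\frac43\delta d^2$. It also gives
$\bar\varphi-\varphi(m)=\frac12\varphi''(\zeta)d^2$ for some $\zeta$ between $p$ and $q$.
These imply (\ref{eq:means}).
\end{enumerate}

\section{The first two iterations}\label{app:start}
We prove Lemma \ref{lem:start}. The function $s\mapsto\omega s+\varphi(s)$ is convex,
vanishes at $0$ and tends to infinity. So for $v>0$ the equation $\omega s+\varphi(s)=v$
has exactly one positive solution $S(v)$, which is continuous and increasing in $v$. By
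(\ref{eq:step}), $\xi_i^+=S(v_i)$ whenever $v_i>0$.

First let $\xi(0)=0$. Then $v=h>0$. The entries of $h$ at $p_j$ and $q_j$ are equal and
less than $\varphi(2)$, and those at the gates are at most $3\delta^2<\varphi(2\delta)$.
Hence $d_j(1)=0$ and
\begin{equation}\label{eq:one}
0<p_j(1),\,q_j(1)<2,\qquad 0<w_j(1)<2\delta,\qquad \omega\,w_j(1)<4\delta^2 .
\end{equation}
In particular $\xi(1)\in\B$. In the second step, the forces on $p_j$ and $q_j$ lie in
$[0.98,1.01]$. So both new values are given by $S$, and (\ref{eq:D}) is an equality.
Together with (\ref{eq:crude}), this gives
\begin{equation}\label{eq:two}
0<p_j(2),\,q_j(2)<2,\qquad 0<d_j(2)<32\delta^3 .
\end{equation}

Near $\xi(0)=0$, each quantity in (\ref{eq:one}) and (\ref{eq:two}) is a continuous
function of a bounded number of coordinates of $\xi(0)$. Only finitely many different
functions occur as $j$ and $L$ vary. So there are $r,d_*>0$, independent of $L$, such that
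(\ref{eq:one}), (\ref{eq:two}) and $d_j(2)\ge d_*$ hold whenever $\|x^0\|_\infty\le r$.

Finally, (\ref{eq:one}) implies $-18\delta^2\le f_{w_j}\le3\delta^2$ at time $1$. By Lemmas
\ref{lem:rescale} and \ref{lem:compare}, $0\le w_j(2)\le2\delta$ and
$\omega\,w_j(2)\le8\delta^2$. Thus $\xi(2)\in\B$, and the lemma is proved.

\end{document}
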